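# A Short Proof of the Bias Formulae for Unmeasured Within- and Between-Cluster Confounding in Balanced Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Lee, Port and Robinson gave formulae for the asymptotic bias of four estimators of an exposure effect in clustered data with unmeasured confounding. The four methods are preference-based instrumental variable analysis, ordinary least squares, fixed effect models and linear mixed models. Their derivation expands a numerator and a denominator for each method and treats measured covariates informally. We prove all of the formulae by one short argument. Each estimator minimizes a weighted residual sum of squares. One inequality removes the covariates and the first-stage regression from this criterion, and the bias is then the vertex of a parabola. As in the original work, the data follow linear random-intercept models with equal cluster sizes, the covariates are independent of the unobserved terms, the fitted variance ratios have positive finite limits, and the denominators in the formulae are nonzero. Finite variances replace normality, and the covariates need no moment or rank conditions. The number of clusters tends to infinity, and the cluster size may be fixed or tend to infinity at any rate.

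**Keywords:** bias formula; clustered data; instrumental variables; linear mixed model; unmeasured confounders.

## 1 Introduction

Observational data often come from patients grouped by hospital, practice or region. A confounder missing from such data may be a feature of the patient or of the whole group. Statistical methods respond differently to these two kinds of omission, so the choice of method affects the bias of an estimated exposure effect.

Preference-based instrumental variable analysis (IVA) estimates the effect from differences in treatment practice between clusters. Li et al. [2] obtained its bias under unmeasured within-cluster confounding. Li, Lee, Port and Robinson [1] allowed both kinds of confounding and compared IVA with ordinary least squares (OLS), fixed effect models (FE) and linear mixed models (LMM). Their main result is a table of 24 limits, covering four methods, three patterns of confounding and two asymptotic regimes. The proof computes eight limits of matrix products in a model without measured covariates. A separate informal argument extends the answers to models with covariates.

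It has long been known that these methods are related. Maddala [3] expressed the random-effects estimator through within- and between-cluster cross-products, with OLS and FE as special cases. Instrumenting by group indicators corresponds to regression on group means [4]. Without covariates, these two facts already shorten the calculation in [1]. With covariates, the cross-products are matrices. The usual next step is to find their limits and invert them, which calls for moment and rank conditions, and IVA also requires an analysis of its first stage.

We avoid that step by studying the minimized sum of squares instead of the formula for the coefficients. This sum is trapped between two simple quantities. The larger one makes no use of the covariates. The smaller one fits them separately within and between clusters, a device due to Mundlak [5]. The two differ by only a bounded number of degrees of freedom. The resulting proof:

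- (a) treats the four methods in one calculation;
- (b) handles the covariates and the first stage by one inequality, valid whatever the estimated weights; and
- (c) covers fixed and growing cluster sizes together.

The assumptions, which include equal cluster sizes and convergent variance ratios, are stated in Section 4. The Appendix contains the complete proof and uses no result from [1] or [2].

## 2 Between- and Within-Cluster Confounders

There are $m$ clusters of $n$ subjects. Subject $j$ in cluster $i$ has exposure $T_{ij}$, outcome $Y_{ij}$ and a vector $C_{ij}$ of $K_c$ measured covariates, including an intercept. The number $K_c$ is fixed.

The unmeasured confounders are a between-cluster vector $B_i$, shared by all members of cluster $i$, and a within-cluster vector $W_{ij}$, particular to the subject. Their covariance matrices are $V_b$ and $V_w$. Symbols without subscripts are stacked over all subjects, so $T$ and $Y$ have length $mn$ and $C$ is $mn\times K_c$.

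## 3 Methods

We define each estimator as the value of $b$ at a minimum of a least squares criterion in $(b,\gamma)$. These definitions agree with the matrix expressions in [1] whenever the inverses in those expressions exist.

Two of the methods use a fitted random-intercept covariance matrix. Up to a scalar factor, this matrix is
$$\widehat\Sigma=I_m\otimes(I_n+\hat\rho\,J_nJ_n'),$$
where $J_n$ is a vector of $n$ ones and $\hat\rho\ge0$ is the fitted ratio of the random-intercept variance to the residual variance. Each of the two methods has its own $\hat\rho$. (The two variances are interchanged in the displays of $\Omega$ and $\Phi$ in [1]. We use the form implied by the model, as does the derivation there.)

### 3.1 Preference-Based Instrumental Variable Approach

Let $\widehat T$ be the fitted values from the least squares regression of $T$ on $C$ and the cluster indicators. The IVA estimator minimizes
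$$(Y-b\widehat T-C\gamma)'\,\widehat\Sigma^{-1}(Y-b\widehat T-C\gamma).$$

### 3.2 Alternative Methods

Write $r=Y-bT-C\gamma$.

**Ordinary least squares regression.** The estimator minimizes $r'r$.

**Fixed effect regression model.** A free intercept is fitted in every cluster. The estimator therefore minimizes $\sum_{i,j}(r_{ij}-\bar r_i)^2$, where $\bar r_i$ is the cluster mean.

**Linear mixed model.** The estimator minimizes $r'\widehat\Sigma^{-1}r$. This includes the maximum likelihood estimator.

## 4 Bias in the Presence of Unmeasured Confounders

### 4.1 True Models

The data-generating models are those of [1]:
$$T_{ij}=a_{0i}+C_{ij}'\alpha_c+W_{ij}'\alpha_w+B_i'\alpha_b+\epsilon^t_{ij},\tag{1}$$
$$Y_{ij}=b_{0i}+\beta T_{ij}+C_{ij}'\beta_c+W_{ij}'\beta_w+B_i'\beta_b+\epsilon^y_{ij}.\tag{2}$$
The target is $\beta$. The intercepts absorb the means of the unobserved terms, so we take those means to be zero.

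**Assumption 1.** The collections $(a_{0i},b_{0i},B_i,(W_{ij},\epsilon^t_{ij},\epsilon^y_{ij})_{j\ge1})$ are independent and identically distributed (i.i.d.) over $i$, and are jointly independent of $C$. Within a cluster, the listed terms have finite variances and are mutually uncorrelated. The law of $(a_{0i},b_{0i},B_i,W_{ij},\epsilon^t_{ij},\epsilon^y_{ij})$ does not depend on $j$, $m$ or $n$.

**Assumption 2** (IVA and LMM only). In the asymptotic regime considered, $\hat\rho\to_p\rho$ for some $0<\rho<\infty$.

Assumption 1 is the structure used in the derivation in [1], without normality. In particular, that derivation also takes the $W_{ij}$ to be uncorrelated with one another and with $B_i$. Assumption 2 follows from the condition in [1] that the two fitted variances have positive finite limits. For LMM, $\rho=\sigma^2_{de}/\sigma^2_{\chi e}$ in the notation used there.

Let $\sigma_a^2=\operatorname{Var}(a_{0i})$ and $\sigma^2_{\epsilon t}=\operatorname{Var}(\epsilon^t_{ij})$, and put
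$$
\begin{aligned}
v_b&=\sigma_a^2+\alpha_b'V_b\alpha_b, &\qquad c_b&=\alpha_b'V_b\beta_b,\\
v_w&=\sigma^2_{\epsilon t}+\alpha_w'V_w\alpha_w, &\qquad c_w&=\alpha_w'V_w\beta_w .
\end{aligned}
$$
At each level, $v$ is the variance of the exposure not explained by $C$, and $c$ is the covariance created by confounding.

### 4.2 Asymptotic Bias

**Theorem.** *Let $\hat\beta$ be any of the four estimators. Suppose that (1), (2) and Assumption 1 hold, together with Assumption 2 for IVA and LMM. Let $m\to\infty$, either with $n$ fixed or with $n\to\infty$ at any rate. Take $(\lambda_b,\lambda_w)$ from Table 1 and suppose that $\lambda_bv_b+\lambda_wv_w>0$. Then $\hat\beta$ is uniquely defined with probability tending to one, and*
$$\hat\beta-\beta\ \to_p\ \frac{\lambda_bc_b+\lambda_wc_w}{\lambda_bv_b+\lambda_wv_w}.\tag{3}$$

The denominator is positive for all four methods if $\sigma_a^2>0$, $\sigma^2_{\epsilon t}>0$ and $n\ge2$.

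**Table 1.** Weights and asymptotic bias. Here $\theta=1/\{1+(n-1)\rho\}=\sigma^2_{\chi e}/\{\sigma^2_{\chi e}+(n-1)\sigma^2_{de}\}$.

| | IVA | OLS | FE | LMM |
|---|---|---|---|---|
| **$m\to\infty$, $n$ fixed** | | | | |
| $(\lambda_b,\lambda_w)$ | $(1,\,1/n)$ | $(1,1)$ | $(0,\,1-1/n)$ | $\left(\dfrac{1}{1+n\rho},\,\dfrac{1+(n-1)\rho}{1+n\rho}\right)$ |
| Bias | $\dfrac{c_b+c_w/n}{v_b+v_w/n}$ | $\dfrac{c_b+c_w}{v_b+v_w}$ | $\dfrac{c_w}{v_w}$ | $\dfrac{\theta c_b+c_w}{\theta v_b+v_w}$ |
| **$m\to\infty$, $n\to\infty$** | | | | |
| $(\lambda_b,\lambda_w)$ | $(1,0)$ | $(1,1)$ | $(0,1)$ | $(0,1)$ |
| Bias | $\dfrac{c_b}{v_b}$ | $\dfrac{c_b+c_w}{v_b+v_w}$ | $\dfrac{c_w}{v_w}$ | $\dfrac{c_w}{v_w}$ |

The two bias rows are the rows "W and B" of Table 1 in [1]. When only $W$ is present, set $c_b=0$ and $v_b=\sigma_a^2$. When only $B$ is present, set $c_w=0$ and $v_w=\sigma^2_{\epsilon t}$. This gives all 24 entries.

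The lower panel is proved here as a joint limit. It is also the limit of the upper panel as $n\to\infty$, provided that $\rho$, if it varies with $n$, stays bounded away from zero.

When $v_b,v_w>0$, the limit (3) is a weighted average of $c_w/v_w$ and $c_b/v_b$. For fixed $n\ge2$, the ratio $\lambda_b/\lambda_w$ equals $0$, $\theta$, $1$ and $n$ for FE, LMM, OLS and IVA respectively. The signed biases therefore lie in that order on the segment from $c_w/v_w$ to $c_b/v_b$.

## 5 A Numerical Example

The default simulation design in [1] has $n=20$, $c_b=c_w=0.36$, $v_b=0.45$ and $v_w=1.36$. Table 1 gives asymptotic biases of $0.265$ for FE, $0.398$ for OLS and $0.730$ for IVA. The LMM bias lies between the first two. As $n$ grows, the IVA bias approaches $0.800$ and the LMM bias approaches $0.265$.

IVA does worst here because the design has $\sigma_a^2=0.09$ and $\sigma^2_{\epsilon t}=1$. Exchanging these two variances exchanges the large-cluster biases of IVA and FE.

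## 6 Discussion

The four methods share one bias formula because they minimize sums of squares of the same form. In the limit they differ only in the weights given to cluster-level and subject-level variance. Measured covariates drop out because they can use up at most $K_c$ degrees of freedom at each level.

This last point also supplies a step missing from [1]. The reduction to a model without covariates uses identities there such as $M_C\epsilon^t=\epsilon^t$, where $M_C$ is the least squares residual operator for $C$. Independence does not make these identities exact. With an intercept alone, for example, $M_C$ subtracts the sample mean. Moreover, IVA and LMM adjust for $C$ in a weighted inner product. Inequality (5) below accounts for both effects and confirms the conclusion drawn in [1].

The bias formulae are due to [1] and, for IVA under within-cluster confounding, to [2]. The within–between decomposition is taken from Maddala [3]; see also Biørn [6] for a general family of weighted panel estimators. Fitting separate coefficients at the two levels goes back to Mundlak [5] and was advocated in biostatistics by Neuhaus and Kalbfleisch [7]. The expected mean squares and the truncation argument in the Appendix are standard. Related bias calculations appear in Palta and Yao [8] for longitudinal models and in Kolesár et al. [9] for many invalid instruments. Strezhnev [10] uses the same two-level split in a sensitivity analysis for cluster-level treatments. What we add is the common criterion (4), which includes the covariate-adjusted IVA estimator exactly, and the bound (5), which reduces the full theorem to a one-way analysis of variance.

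Like the formulae in [1], the theorem concerns linear models with a constant exposure effect and a common cluster size. Convergence of the fitted variance ratio is assumed, as it is there, although the proof uses less in two cases. For IVA it needs only $\hat\rho=O_p(1)$, and for LMM with growing clusters it needs only $n\hat\rho\to_p\infty$.

## Appendix: Derivation of the Bias for All Four Methods

Write $\|x\|^2=(mn)^{-1}\sum_{i,j}x_{ij}^2$. Let $Q$ be the orthogonal projection that replaces each entry by its cluster mean, and let $P=I-Q$. Let $H_w$ and $H_b$ be the orthogonal projections onto the column spaces of $PC$ and $QC$. Each has rank at most $K_c$.

### A.1 A Common Criterion

Each estimator minimizes
$$F(r)=p\|Pr\|^2+q\|Qr\|^2+s\|H_wr\|^2,\qquad r=Y-bT-C\gamma,\tag{4}$$
with the following weights.

| | IVA | OLS | FE | LMM |
|---|---|---|---|---|
| $p$ | $0$ | $1$ | $1$ | $1$ |
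| $q$ | $1$ | $1$ | $0$ | $1/(1+n\hat\rho)$ |
| $s$ | $1+n\hat\rho$ | $0$ | $0$ | $0$ |

For OLS and FE this is the definition. For LMM it holds because $\widehat\Sigma=P+(1+n\hat\rho)Q$, so that $\widehat\Sigma^{-1}=P+Q/(1+n\hat\rho)$.

For IVA, the first stage gives $\widehat T=QT+H_wT$. Since $H_wC=PC$,
$$Y-b\widehat T-C\gamma=(P-H_w)Y+H_wr+Qr .$$
The three terms are orthogonal, the first two lie in the range of $P$, and the first does not involve $(b,\gamma)$. Up to an additive constant and a positive factor, the IVA criterion is therefore $\|H_wr\|^2+\|Qr\|^2/(1+n\hat\rho)$. Multiplying by $1+n\hat\rho$ gives (4).

In every case $0\le p,q\le1$ and $0\le s=O_p(n)$. The weights in Table 1 are the probability limits
$$\lambda_b=\operatorname{plim}q,\qquad \lambda_w=\operatorname{plim}\{p(1-1/n)+q/n\}.$$

### A.2 Removing the Covariates

Let $S(x)=\min_\gamma F(x-C\gamma)$. Taking $\gamma=0$ bounds $S(x)$ from above. For a lower bound, drop the third term of (4) and let the first two terms each have their own $\gamma$. This gives
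$$-p\|H_wx\|^2-q\|H_bx\|^2\ \le\ S(x)-p\|Px\|^2-q\|Qx\|^2\ \le\ s\|H_wx\|^2.\tag{5}$$
The inequality is deterministic, so it holds however the weights were estimated.

Define $t=T-C\alpha_c$ and $u=Y-\beta T-C\beta_c$. Fix a real number $d$ and take $x=u-dt$. By (1) and (2), $x_{ij}$ is the sum of a cluster-level term and a subject-level term. Their variances are
$$\tau_b=v_bd^2-2c_bd+k_b,\qquad \tau_w=v_wd^2-2c_wd+k_w,\tag{6}$$
where $k_b$ and $k_w$ do not depend on $d$. By Assumption 1,
$$E(xx'\mid C)=\tau_wI+n\tau_bQ=\tau_wP+(\tau_w+n\tau_b)Q.$$
Taking traces shows that, for any orthogonal projection $H$ determined by $C$,
$$E(\|Hx\|^2\mid C)=\frac{\operatorname{rank}H}{m}\times
\begin{cases}\tau_w/n,&\text{if } PH=H,\\ \tau_b+\tau_w/n,&\text{if } QH=H.\end{cases}\tag{7}$$
By Markov's inequality, $\|H_wx\|^2=O_p(1/(mn))$ and $\|H_bx\|^2=O_p(1/m)$. Both bounds in (5) are therefore $O_p(1/m)$.

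### A.3 The Limiting Parabola

The ranks of $P$ and $Q$ are $m(n-1)$ and $m$. By (7), $\|Px\|^2$ and $\|Qx\|^2$ have means $(1-1/n)\tau_w$ and $\tau_b+\tau_w/n$.

Each of these two quantities is an average $\bar\xi$ of $m$ i.i.d. cluster terms satisfying $0\le\xi_i\le n^{-1}\sum_jx_{ij}^2$. Write $\xi_i=\min(\xi_i,M)+(\xi_i-M)_+$. The first part has variance at most $M^2$, and by convexity the second has mean at most $E(x_{11}^2-M)_+$. Hence
$$E|\bar\xi-E\bar\xi|\le M/\sqrt m+2E(x_{11}^2-M)_+ .$$
With $M=m^{1/4}$, the right side tends to zero and does not depend on $n$. In either regime, (5) and (6) now give
$$S(u-dt)\ \to_p\ \lambda_b\tau_b+\lambda_w\tau_w=(\lambda_bv_b+\lambda_wv_w)\,d^2-2(\lambda_bc_b+\lambda_wc_w)\,d+\text{const}.\tag{8}$$

The vectors $Y-(\beta+d)T$ and $u-dt$ differ by an element of the column space of $C$. So $\hat\beta-\beta$ minimizes $S(u-dt)$ over $d$. As a weighted residual sum of squares, $S$ is a quadratic form, and $S(u-dt)$ is a quadratic polynomial in $d$. Its coefficients are fixed linear combinations of its values at $d=-1,0,1$, so they converge in probability to the coefficients in (8).

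The leading coefficient has a positive limit. The minimizer is therefore unique with probability tending to one, and it converges in probability to the vertex of the parabola in (8), which is (3). $\qquad\blacksquare$
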